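# PO-PG: Prepaid Optimism for Policy Gradient Learning with Adversarial Rewards and Corrupted Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods are expected to keep working when modeling assumptions fail. For exploration with function approximation, theory supports this in two separate cases: the rewards may be adversarial if the transitions are fixed, or the transitions may be corrupted if the underlying rewards are fixed. We handle both at once. We consider $d$-dimensional linear MDPs with horizon $H$, $A$ actions and bandit feedback. An adaptive adversary chooses the rewards in all $K$ episodes and may rewrite any $C$ episodes after seeing them. Our algorithm, *Prepaid Optimism Policy Gradient* (PO-PG), runs in polynomial time and, with high probability, has regret $\widetilde O(H^4(\sqrt{dK\log A}+dC))$. The dependence on $d$, $K$ and $C$ is optimal up to logarithms. If the adversary commits to each episode's environment in advance, the same bound holds in expectation without knowledge of $C$, which then measures an average-case model error. We also obtain the optimal rate when the model itself switches.

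## 1 Introduction

Policy gradient methods improve a policy in small steps, using data that the policy collects. One hopes that this makes them tolerant of a world that departs from the model. Agarwal et al. (2020) gave evidence for this in problems that require exploration. Their algorithm PC-PG learns linear MDPs from polynomially many samples and tolerates certain average-case model errors. Its environment, however, is the same in every episode.

Later work on linear MDPs lets the environment change in one of two ways. In the first, the rewards are arbitrary and the transitions are fixed. In the second, a fixed MDP is corrupted in a limited number of episodes. Some limit is needed, since with unrestricted transitions the regret can be exponential in the horizon (Tian et al., 2021). To our knowledge, the two kinds of change have been handled together only in tabular MDPs (Jin et al., 2023).

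The difficulty is that the two remedies conflict. Methods for corruption pool all past data, so that a few false samples are outvoted. With adversarial rewards, old data say nothing about current rewards, and samples from rarely visited regions must receive large weights. An adversary who controls the transitions can send the agent to such a region and have a false sample multiplied by that weight. Tabular algorithms repair the damage with counters for each state. These are of no use when no state is seen twice.

| Work | Model | Rewards | Corruption | Regret |
|---|---|---|---|---|
| Wei et al. (2022); Ye et al. (2023) | linear MDP | fixed | yes | $\mathrm{poly}(d)(\sqrt K+C)$ |
| Liu et al. (2026); Kulkarni et al. (2026) | linear MDP | adversarial | no | $\mathrm{poly}(d)\sqrt K$ |
| Jin et al. (2023) | tabular MDP | adversarial | yes | $\mathrm{poly}(S,A)(\sqrt K+C)$ |
| Liu et al. (2024b) | linear bandit | adversarial | yes | $d^{3/2}\sqrt K+dC$ |
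| PO-PG (this paper) | linear MDP | adversarial | yes | $\sqrt{dK\log A}+dC$ |

*Table 1: Regret under bandit feedback. Factors of $H$ and other logarithms are omitted, and $S$ is the number of states.*

### 1.1 Our Contributions

**Optimal regret under both kinds of change.** Our adversary sees each episode before deciding whether to corrupt it. It is charged only for the episodes that it changes.

**Theorem 1.1 (Informal).** *Given $C$, PO-PG runs in polynomial time and has regret $\widetilde O(H^4(\sqrt{dK\log A}+dC))$. Every algorithm has regret $\Omega(\min\{K,\sqrt{dK}+dC\})$ on some instance.*

**Unknown, average-case misspecification.** The environment of an episode need not be linear, or even Markov. Its distance from the model is measured along trajectories, rather than at the worst state.

**Theorem 1.2 (Informal).** *Suppose each environment is fixed before its episode starts, and these distances sum to $C$. Then the same bound holds in expectation, without knowledge of $C$.*

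**Switching models.** Suppose that model switches, comparator switches and corrupted episodes number fewer than $L$ in total. Then the optimal regret is $\sqrt{dLK}$, up to logarithms and powers of $H$. A single switch of the comparator already makes an additive dependence on $C$ impossible.

The main tool is a regression procedure whose estimates are optimistic at each fixed point *when summed over batches*, however the corruption is placed. Its on-policy cost is $\widetilde O(Hd)$ per batch and per corrupted sample.

### 1.2 Related Work

We first discuss policy optimization. Running exponential weights at every state goes back to Even-Dar et al. (2009). Liu et al. (2023) showed that fresh on-policy batches can replace the policy cover of PC-PG, and we also use such batches. For adversarial linear MDPs with bandit feedback, polynomial-time regret improved from $K^{14/15}$ (Luo et al., 2021) to $K^{3/4}$ (Liu et al., 2024a). The rate $\sqrt K$ was reached by Liu et al. (2026) and by Kulkarni et al. (2026), who delay their updates on purpose, as we do. These results assume fixed transitions.

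We next discuss corruption. Lykouris et al. (2021), Wei et al. (2022) and Ye et al. (2023) study exploration in a corrupted MDP whose underlying rewards are fixed. Zhang et al. (2021) give a robust policy gradient method that needs an exploratory reset distribution. The closest works are Jin et al. (2023) and Liu et al. (2024b). The idea of amortizing a bonus against future corruption, separately for each scale of visitation, comes from the first. The second treats linear bandits with a growing matrix that dominates past inverse covariances, following Zimmert and Lattimore (2022). Our bonus builds on both. In an MDP, bonuses must stay bounded because they are backed up, and the covariances must be inferred from corrupted data.

Finally, we borrow several other ideas. Our counts use the outlier removal of Dunagan and Vempala (2004), whose stability was exploited by Brown et al. (2023). Averaging clipped block estimates is a form of subsample-and-aggregate (Nissim et al., 2007). Our tilted episodes are in the spirit of Even-Dar et al. (2008). The reduction for unknown $C$ follows Agarwal et al. (2017) and Jin et al. (2023).

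## 2 Setting

There are $K\ge2$ episodes of $H$ steps and $A\ge2$ actions. The state space may be infinite. The agent knows features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$, and a number $W\ge1$.

**Definition 2.1 (Nominal linear MDP; Jin et al., 2020).** The initial state has an unknown distribution. The transitions are $P_h(\cdot|s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$, where $\mu_h$ is unknown and $\|\int v\,d\mu_h\|\le W\|v\|_\infty$ for all bounded $v$. The mean rewards of episode $k$ are $r_{k,h}(s,a)=\langle\phi_h(s,a),\vartheta_{k,h}\rangle\in[0,1]$, with $\|\vartheta_{k,h}\|\le W$. Realized rewards lie in $[0,1]$.

Episode $k$ proceeds as follows.

1. The adversary, knowing the entire past, chooses $r_k$.
2. The agent's randomized policy $\hat\pi_k$ is run in the nominal MDP. This produces a *clean record*, consisting of the states, actions and rewards, and the agent's coin tosses.
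3. The adversary sees this record and may replace it by any other. If it does, the episode is *corrupted*. The agent keeps only the resulting record.

This covers an adversary that takes over the transitions in mid-episode. In that case the clean record is what would otherwise have happened.

Let $V^\pi(r)$ be the nominal value of a policy $\pi$ under rewards $r$. The regret is
$$\mathrm{Reg}_K=\sup_\pi\sum_{k=1}^K\big(V^\pi(r_k)-V^{\hat\pi_k}(r_k)\big).$$
The supremum is taken in hindsight.

**Notation.** Fix $\delta\in(0,1)$ and let $\iota=\lceil c_0\log(2dHKW/\delta)\rceil$, for a large universal constant $c_0$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\iota$. "With high probability" (w.h.p.) means with failure probability $e^{-\Omega(\iota)}$. The $\mathrm{poly}(d,H,K)$ such events that we use then hold together with probability at least $1-\delta$. We write $\mathrm{clip}_b$ for projection onto $[-b,b]$.

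## 3 The Prepaid Optimism Policy Gradient (PO-PG) Algorithm

PO-PG works in epochs of $n$ episodes and takes one natural policy gradient step per epoch. It uses the constants
$$\lambda=(KW)^{-2},\quad \gamma=\frac1H,\quad \eta=\frac1{400H^3},\quad B_{H+1}=1,\quad B_h=(1+\gamma)(1+B_{h+1}).$$
Note that $B_h\le B:=6H$.

We first describe the *critic*. It receives a sequence of batches $(x_i,y_i)_{i\le m}$ with $\|x_i\|\le1$ and $|y_i|\le1$, and returns a function $F$ for each batch.

**Counts.** For $S\subseteq[m]$, let $\Sigma_S=\lambda I+\sum_{i\in S}x_ix_i^\top$. Call $S$ *$\tau$-spread* if $x_i^\top\Sigma_S^{-1}x_i\le1/\tau$ for all $i\in S$. A union of $\tau$-spread sets is $\tau$-spread. Hence every index set has a largest $\tau$-spread subset, which is found by deleting violating points one at a time. Let $S_\tau$ be this subset of $[m]$, and put
$$N(x)=\max\{\tau\in[m]:x^\top\Sigma_{S_\tau}^{-1}x\le1/\tau\},\qquad t(x)=\max\{1,\lfloor N(x)/\iota^2\rfloor\},$$
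with $\max\emptyset=0$.

**Estimate.** For $p\le m$, cut $[m]$ into $p$ consecutive blocks whose sizes differ by at most one. Consider a block $I$ other than the last. For $i\in I$, let $R_i$ be the set of indices from $i$ to the end of the *next* block. Put
$$T_I(x)=\frac1{|I|}\sum_{i\in I}|R_i|\,x^\top\Sigma_{R_i}^{-1}x_iy_i,\qquad f_p(x)=\sum_{I\text{ not last}}\frac{|I|}m\,\mathrm{clip}_2T_I(x),$$
and $f(x)=t(x)^{-1}\sum_{p\le t(x)}f_p(x)$. Using later features in $\Sigma_{R_i}$ keeps the estimate nearly unbiased when rewards are chosen adaptively. Clipping limits the influence of each sample.

**Bonus construction.** The *scales* are the powers of two $\tau$ with $1\le\tau\le\min\{C,m\}$. The critic keeps one matrix $\Gamma_\tau$ per scale, initially $I/4$. Call $x$ *unpaid* at scale $\tau$ if $x^\top\Gamma_\tau x\le1/2$.

**Algorithm 1: Critic (one batch).**

1. For each scale $\tau$:
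   - Let $S$ be the largest $\tau$-spread subset of $\{i:x_i\text{ is unpaid at scale }\tau\}$.
   - Diagonalize simultaneously: $\Gamma_\tau=\sum_{l=1}^dv_lv_l^\top$ and $\tau\Sigma_S^{-1}=\sum_{l=1}^d\sigma_lv_lv_l^\top$.
   - Define $\psi_\tau(x)=\mathbf 1\{x\text{ unpaid}\}\min\{1,\,2\sum_{l:\sigma_l>1}\sigma_l\langle v_l,x\rangle^2\}$.
   - Then add $a_\tau\sum_{l:\sigma_l>1}v_lv_l^\top$ to $\Gamma_\tau$, where $a_\tau=\gamma\tau/(8\iota^4C)$.
2. Let $\beta(x)=\min\{4,\iota^2/(\gamma t(x))\}$ and $\Psi=\sum_\tau\psi_\tau$.
3. Return $F=\mathrm{clip}_{1+\gamma}(f+\beta+4\Psi)$.

**Policy optimization.** Each step $h$ has its own reward critic and transition critic. The backup for epoch $j$ is computed during epoch $j+1$. In this way every regression target is fixed before its data are drawn.

**Algorithm 2: PO-PG.** The inputs are a budget $C$ and an epoch length $n$ divisible by $H$. Let $\pi^0=\pi^1$ be uniform and $Q^0=0$. For $j=1,2,\dots$:

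1. **Act** for $n$ episodes with the base policy $\rho^j=\pi^{j-1}$. In each episode $k$, toss a fair coin.
   - *Plain episode.* Follow $\rho^j$. At each step also draw an unplayed action $a_h'\sim\rho_h^j(\cdot|s_h)$.
   - *Tilted episode.* Pick a step $h$ uniformly, and follow $\rho^j$ at all other steps. At step $h$, draw $a,a'$ independently from $\rho^j_h(\cdot|s_h)$. Play $a$ with probability $\frac12+\frac12u_{k,h}(\phi_h(s_h,a)-\phi_h(s_h,a'))$, and $a'$ otherwise.

   In every regression below, a tilted episode counts as the sample $(0,0)$.
2. **Rewards.** Give the reward critic of step $h$ the $n$ samples $(\phi_h(s_h,a_h),\text{ reward at step }h)$. It returns $F^{r,j}_h$.
3. **Backup**, during epoch $j+1$. Let $V^j_{H+1}=0$. For $h=H,\dots,1$ in turn, give the transition critic of step $h$ the samples $(\phi_h(s_h,a_h),V^j_{h+1}(s_{h+1})/B_{h+1})$ from the next $n/H$ episodes. It returns $F^{P,j}_h$. Set
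$$Q_h^j(s,a)=\begin{cases}B_h&\text{if }\pi^j_h(a|s)\le1/(AK),\\ (F^{r,j}_h+B_{h+1}F^{P,j}_h)(\phi_h(s,a))&\text{otherwise,}\end{cases}$$
$$V_h^j(s)=\frac1\eta\log\sum_a\pi_h^j(a|s)e^{\eta Q_h^j(s,a)},\qquad \pi_h^{j+1}(a|s)=\pi_h^j(a|s)e^{\eta(Q_h^j(s,a)-V_h^j(s))}.$$

The tilt is an online regression that restarts in every epoch. A plain episode supplies $z=\phi_h(s_h,a_h)-\phi_h(s_h,a'_h)$ and $y=H^{-1}\cdot(\text{total reward from step }h\text{ on})$. With sums over the earlier episodes of the epoch,
$$u_{k,h}(z)=\mathrm{clip}_1\Big[z^\top\Big(\lambda I+zz^\top+\sum_iz_iz_i^\top\Big)^{-1}\sum_iz_iy_i\Big].$$
Holding the base policy fixed for an epoch costs regret proportional to the variance of its action values. That variance is large only when a local improvement exists. The tilt finds the improvement during the epoch and earns the cost back.

Policies are evaluated only at visited states, by replaying the stored updates. The running time is $\mathrm{poly}(d,A,H,K)$.

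**Intuition for the tabular setting.** With one-hot features, $N(x)$ is the number of visits in the batch. If a pair is visited about $\tau$ times per batch, the adversary can falsify it in about $C/\tau$ batches. We therefore give it the largest possible estimate in roughly that many batches first. This costs roughly $C$ visits per pair and scale. With general features, $\Gamma_\tau$ records which directions have been paid for.

## 4 Theory and Examples

### 4.1 Adversarial Rewards and Corrupted Episodes

**Theorem 4.1 (Regret of PO-PG).** *Suppose that at most $C$ episodes are corrupted. Run PO-PG with budget $C$ and $n=H\lceil H^{-1}\sqrt{dK/\log A}\rceil$. With probability at least $1-\delta$, for all $T\le K$,*
$$\mathrm{Reg}_T\lesssim H^4\iota^7\big(\sqrt{dK\log A}+dC\big).$$

The proof is in Appendices A and B.

**Remark (Tabular MDPs).** One-hot features give regret $\widetilde O(H^4(\sqrt{SAK}+SAC))$.

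**Remark (Linear bandits).** Take $H=1$ and one state, and replace an arbitrary action set by a net with $\log A\lesssim d\iota$. The regret is $\widetilde O(d\sqrt K+dC)$. This removes the extra $\sqrt d$ in the leading term of Liu et al. (2024b), although the net is exponentially large. Their budget sums the sizes of the corruptions. Rounding rewards at random to $\{0,1\}$ turns it into $O(C+\iota)$ corrupted episodes w.h.p.

### 4.2 Agnostic Guarantees with Unknown Misspecification

Now suppose that before episode $k$ the adversary chooses $r_k$ and an arbitrary environment $\mathcal M_k$. The episode is played in $\mathcal M_k$. Rewards are binary, which random rounding ensures. Let $\zeta_k$ be the supremum, over all policies, of the total variation distance between the laws of the trajectory in $\mathcal M_k$ and in the nominal MDP.

If $\mathcal M_k$ is an MDP with the nominal initial distribution, transitions $P'$ and mean rewards $r'$, a step-by-step coupling gives
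$$\zeta_k\le\sup_\pi\mathbb E_\pi\sum_h\Big(\mathrm{TV}(P'_h,P_h)+|r'_h-r_{k,h}|\Big)(s_h,a_h).$$
Thus large errors at states that are hard to reach cost little.

**Theorem 4.2 (Agnostic guarantee).** *There is a polynomial-time algorithm, not given $C$, with the following property. If $\sum_k\zeta_k\le C$ almost surely, then for every policy $\pi$,*
$$\mathbb E\sum_{k=1}^K\big(V^\pi(\mathcal M_k)-V^{\hat\pi_k}(\mathcal M_k)\big)\le\widetilde O\big(H^4(\sqrt{dK\log A}+dC)\big).$$

Consider in particular one fixed environment at unknown distance $\zeta$ from the model. After $\widetilde O(H^8d\log A/\epsilon^2)$ episodes, a uniformly chosen past policy has expected suboptimality $\epsilon+\widetilde O(H^4d\zeta)$. The proof is in Appendix C.

### 4.3 Switching Models and Lower Bounds

We return to the protocol of Section 2. The adversary may now also replace the nominal dynamics between episodes, keeping the features. The comparator may change as well, and values are taken in the current nominal MDP.

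**Theorem 4.3 (Switching).** *Run PO-PG with budget $0$ and $n=H\lceil H^{-1}\sqrt{dK/(L\log A)}\rceil$. With probability at least $1-\delta$, its regret is $\lesssim H^4\iota^7\sqrt{dLK\log A}$ against every comparator sequence for which the comparator switches, model switches and corrupted episodes number fewer than $L$ in total.*

**Theorem 4.4 (Lower bounds).** *Let $H=1$, $A=d\ge4$, $W=\sqrt d$ and $K\ge d$. For every algorithm, even one that knows $C$:*

*(a) some instance has $\mathbb E\,\mathrm{Reg}_K\gtrsim\min\{K,\sqrt{dK}+dC\}$;*

*(b) if $1\le C\le K/d$, some instance with at most $C$ corrupted episodes has expected regret $\gtrsim\sqrt{dKC}$ against a comparator that switches at most once.*

Part (a) combines known bounds (Auer et al., 2002; Bogunovic et al., 2021). The proofs are in Appendices B and D.

## 5 Discussion

An on-policy gradient method attains the optimal dependence on $d$, $K$ and $C$ when rewards and transitions are attacked together. We have not optimized the powers of $H$ and $\iota$, and we treat only finite-dimensional features. We do not know whether the factor $d$ in front of $C$ is necessary for the weaker adversary of Theorem 4.2. Finally, $\zeta_k$ is a supremum over policies, whereas the transfer error of Agarwal et al. (2020) is measured under the comparator. Neither guarantee implies the other, and it would be interesting to have both at once.

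## A Critic Analysis (Algorithm 1)

### A.1 Setup

A critic receives at most $K$ batches of size $m\le K$, with features in a subset $\mathcal X$ of the unit ball. Behind the observed samples are clean samples $(x_i^\circ,y_i^\circ)$. Both are adapted to a filtration $(\mathcal F_i)$. Within batch $j$ we assume the following.

- Given $\mathcal F_{i-1}$, the feature $x_i^\circ$ has a law $\nu_j$ that is fixed before the batch.
- $|y_i^\circ|\le1$ and $\mathbb E[y_i^\circ|\mathcal F_{i-1},x_i^\circ]=\langle x_i^\circ,\theta_i\rangle$. Here $\theta_i$ is $\mathcal F_{i-1}$-measurable, $\|\theta_i\|\le W$, and $|\langle x,\theta_i\rangle|\le1$ on $\mathcal X$.
- The observed and clean batches differ in $c_j$ samples, where $\sum_jc_j\le C$.

The target is $g_j(x)=\frac1m\sum_{i\le m}\langle x,\theta_i\rangle$.

**Proposition A.1 (Critic guarantee).**

*(a) Fix $x\in\mathcal X$ and $u>0$. With probability at least $1-e^{-u}$, for all $J$,*
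$$\sum_{j\le J}(g_j-F_j)(x)\le u+2\iota^3(1+C/m).$$

*(b) Let $\nu_j'\le4\nu_j$ be a distribution fixed before batch $j$. W.h.p., for all $J$ and for $q\in\{1,2\}$,*
$$\sum_{j\le J}\mathbb E_{x\sim\nu'_j}\big[(F_j-g_j)(x)^q\big]\lesssim H\iota^7\Big(1+\frac{d(J+C)}m\Big).$$

A circle marks a quantity computed from the clean batch. We drop the index $j$ when possible, and write
$$\xi=f^\circ-g\in[-3,3],\qquad\chi=|f-f^\circ|+|\beta-\beta^\circ|.$$

### A.2 Stability, Bias and Variance

**Lemma A.2 (Stability).** *For every $x$, we have $\chi(x)\le\iota^3c/(1+\max\{N(x),N^\circ(x)\})$.*

*Proof.* Suppose $N(x)=\tau>c$, and remove the changed indices from $S_\tau$. Each removed term satisfies $x_ix_i^\top\preceq\Sigma_{S_\tau}/\tau$. So the remaining set $S'$ has $\Sigma_{S'}\succeq(1-c/\tau)\Sigma_{S_\tau}$. It is therefore $(\tau-c)$-spread in the clean batch, and $N^\circ(x)\ge\tau-c$. By symmetry $|N-N^\circ|\le c$, and so $|t-t^\circ|\le c$.

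Let $t_+=\max\{t,t^\circ\}$. A sample enters at most two of the $T_I$, and each has weight at most $2/p$. Hence $|f_p-f_p^\circ|\le16c/p$. Extending an average of numbers in $[-2,2]$ from at least $t_+-c$ terms to $t_+$ terms changes it by at most $4c/t_+$. Also $|\beta-\beta^\circ|\le4c/t_+$. Therefore
$$\chi\le\frac{c\,(24+16\log m)}{t_+}\le\frac{c\,\iota}{2t_+}.$$
Finally, $1+\max\{N,N^\circ\}\le2\iota^2t_+$. ∎

Let $\mathbb E_*$ denote expectation given the past before the batch and the *multiset* of its clean features. These determine $N^\circ$, $t^\circ$ and $\beta^\circ$.

**Lemma A.3 (Clean estimate).** *For every $x\in\mathcal X$, both $|\mathbb E_*\xi(x)|$ and $\mathbb E_*\xi(x)^2$ are at most $\iota/t^\circ(x)$.*

*Proof.* All samples in this proof are clean, and we omit the circles. We show that $f_p-g$ has mean and second moment $O(1/p)$ for each $p\le t$. Averaging over $p$ then gives $O((1+\log t)/t)$, as required. Since $f_1=0$, we may assume $2\le p\le N/\iota^2$.

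*Coverage.* Fix a block $I$ other than the last. Given the multiset, the next block is a uniformly random subset containing a fraction at least $1/(2p)$ of the points. The matrices
$$\Sigma_{S_N}^{-1/2}\Big(\mathbf 1\{l\in S_N\}x_lx_l^\top+\frac\lambda mI\Big)\Sigma_{S_N}^{-1/2},\qquad l\in[m],$$
sum to the identity and have norm at most $2/N$. By Lemma E.2, except with probability $de^{-\iota^2/32}$, we have $\Sigma_{R_i}\succeq\Sigma_{S_N}/(4p)$ for all $i\in I$. In that case $w_i:=x^\top\Sigma_{R_i}^{-1}x\le4p/N\le4/\iota^2$.

*A martingale.* For $i\in I$, let $\mathcal G_{i-1}$ be generated by $\mathcal F_{i-1}$, the multiset $\{x_l:l\in R_i\}$, and the features after $R_i$. These $\sigma$-fields increase with $i$, and they determine the multiset of the whole batch. Later features are independent of $\mathcal F_i$, given the past before the batch. Hence, given $\mathcal G_{i-1}$, the feature $x_i$ is uniform on $\{x_l:l\in R_i\}$, and $y_i$ still has mean $\langle x_i,\theta_i\rangle$ given $x_i$. Put
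$$Z_i=\mathbf 1\{w_i\le4/\iota^2\}\,|R_i|\,x^\top\Sigma_{R_i}^{-1}x_iy_i.$$
Then
$$\mathbb E[Z_i|\mathcal G_{i-1}]=\mathbf 1\{w_i\le4/\iota^2\}\big(\langle x,\theta_i\rangle-\lambda x^\top\Sigma_{R_i}^{-1}\theta_i\big).$$
When the indicator is $1$, the last term has size at most $W\sqrt{\lambda w_i}\le1/K$. Since $|R_i|\le3|I|$, we also have $|Z_i|\le6|I|/\iota$ and $\mathbb E[Z_i^2|\mathcal G_{i-1}]\le12|I|/\iota^2$.

Let $M_I=|I|^{-1}\sum_{i\in I}(Z_i-\mathbb E[Z_i|\mathcal G_{i-1}])$. Then $\mathbb E_*M_I=0$ and $\mathbb E_*M_I^2\le12/\iota^2$. Lemma E.1 with $s=\iota/6$ gives $|M_I|\le1/2$, except with probability $2e^{-\iota/24}$.

*Summing the blocks.* Except with probability $K^{-2}$, both events hold for every block. Then $|T_I|\le2$, so no block is clipped. The last block has weight at most $2/p$, so
$$|f_p-g-M|\le\frac2p+\frac1K\le\frac3p,\qquad\text{where }M=\sum_I\frac{|I|}mM_I.$$
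The variable $M_I$ is known by the end of the block after $I$. So non-adjacent blocks are uncorrelated, and $\mathbb E_*M^2\le3p\,(2/p)^2\cdot12/\iota^2\le1/p$. Since $|f_p-g|\le3$, Cauchy–Schwarz shows that the exceptional event contributes $O(1/K)$ to both moments. ∎

**Lemma A.4 (The bonus $\beta$ covers the noise).** *Let $Y=\min\{\xi(x)+\beta^\circ(x),\gamma/2\}$. Then $\mathbb E_*e^{-Y}\le1$.*

*Proof.* If $\beta^\circ=4$, then $Y=\gamma/2$. Otherwise $\beta^\circ=\iota^2/(\gamma t^\circ)$. We use the inequality $(v-b)_+\le v^2/(4b)$ for $b>0$.

Suppose $\beta^\circ\le\gamma/4$. Then $Y\ge\beta^\circ+\xi'$, where $\xi'=\min\{\xi,\gamma/4\}\ge\xi-\xi^2/\gamma$. On $[-3,3]$ we have $e^{-v}\le1-v+2v^2$. So Lemma A.3 gives $\mathbb E_*e^{-\xi'}\le1+4\iota/(\gamma t^\circ)\le e^{\beta^\circ}$.

Suppose $\beta^\circ>\gamma/4$. Then $Y\ge\gamma/8-v$, where $v=(-\xi-\beta^\circ/2)_+\le\min\{3,\xi^2/(2\beta^\circ)\}$. Hence $\mathbb E_*e^v\le1+7\mathbb E_*v\le1+7\gamma/(2\iota)\le e^{\gamma/8}$. ∎

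### A.3 The Prepaid Bonus

**Lemma A.5 (Potential function argument).** *The following hold for any observed data and any scale $\tau$.*

*(i) If $x$ is unpaid and $N(x)<\tau$, then $\psi_\tau(x)=1$.*

*(ii) If $x$ is no longer unpaid, then the values $\psi_\tau(x)$ from earlier batches sum to at least $1/(2a_\tau)$.*

*(iii) The sum of $\psi_\tau(x_i)$ over all samples of all batches is $\lesssim Hd\iota^6C$.*

*Proof.* Use the notation of Algorithm 1.

(i) Since $S\subseteq S_\tau$, we have $\tau x^\top\Sigma_S^{-1}x>1$. The terms with $\sigma_l\le1$ contribute at most $x^\top\Gamma_\tau x\le1/2$ to this quadratic form. So the other terms contribute more than $1/2$.

(ii) The quantity $x^\top\Gamma_\tau x$ starts at $1/4$ or less. While $x$ is unpaid, each batch increases it by $a_\tau\sum_{\sigma_l>1}\langle v_l,x\rangle^2\le a_\tau\psi_\tau(x)/2$.

(iii) Let $r$ be the number of $\sigma_l>1$ in a batch. Since $v_l^\top\Sigma_Sv_l=\tau/\sigma_l$, the points of $S$ contribute at most $2\tau r$. It remains to count the unpaid points that were deleted in forming $S$.

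Let $V$ have columns $v_l$, and put $\bar x_i=V^\top x_i/\sqrt\tau$. For the current set $S'$ during deletion, put $\bar\Sigma=V^\top\Sigma_{S'}V/\tau$. A deleted point has $\bar x^\top\bar\Sigma^{-1}\bar x>1/\tau$ and $\|\bar x\|^2\le1/(2\tau)$.

Define $\varphi(v)=v-1-\log v$ for $0<v<1$, and $\varphi(v)=0$ for $v\ge1$. This function is nonnegative, convex and continuously differentiable, with $-\varphi'(v)\ge1/v-1$. Since $\operatorname{tr}\varphi(\cdot)$ is convex,
$$\operatorname{tr}\varphi(\bar\Sigma-\bar x\bar x^\top)-\operatorname{tr}\varphi(\bar\Sigma)\ge\bar x^\top(\bar\Sigma^{-1}-I)\bar x\ge\frac1{2\tau}.$$
At the end, $\bar\Sigma=\mathrm{diag}(1/\sigma_l)$. Also $\sigma_l\le4\tau/\lambda$, because $\Gamma_\tau\succeq I/4$. So the final potential is at most $r\log(4\tau/\lambda)$, and $O(\tau r\iota)$ points were deleted.

Each batch multiplies $\det\Gamma_\tau$ by $(1+a_\tau)^r$. It adds at most $(\tau/\lambda)I$ to $\Gamma_\tau$. Hence the values of $r$ sum to $O(d\iota/a_\tau)$. The total is $O(\tau d\iota^2/a_\tau)=O(Hd\iota^6C)$. ∎

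### A.4 Proof of Proposition A.1

**Part (a).** Since $|g|\le1$, we have $F-g\ge\min\{f+\beta+4\Psi-g,\gamma\}$. There are at most $\iota$ scales, so $\gamma\Psi/(2\iota)\le\gamma/2$.

Call a batch *protected* if $\psi_\tau(x)=1$ for some $\tau$. In such a batch $F-g\ge\gamma$. So in every batch,
$$(F_j-g_j)(x)\ge Y_j+\frac{\gamma}{2\iota}\Psi_j(x)-\chi_j(x)\mathbf 1\{j\text{ is not protected}\}.\tag{1}$$
By Lemma A.4 and Ville's inequality, with probability at least $1-e^{-u}$ we have $\sum_{j\le J}Y_j\ge-u$ for all $J$. If $C=0$, then $\chi=0$ and we are done.

Otherwise, the unprotected batches $j\le J$ are of two kinds.

- *No scale exceeds $N_j(x)$.* Then $N_j(x)\ge\min\{C,m\}/2$. By Lemma A.2, the $\chi_j(x)$ of these batches sum to at most $2\iota^3(1+C/m)$.
- *Some scale exceeds $N_j(x)$.* The smallest such scale $\tau_j$ is at most $2(1+N_j(x))$. By Lemma A.5(i), $x$ is no longer unpaid at that scale. Let $\tau$ be the least of these $\tau_j$. By Lemma A.2, the $\chi_j(x)$ of these batches sum to at most $2\iota^3C/\tau$. By Lemma A.5(ii), the middle terms of (1) sum to at least $\gamma/(4\iota a_\tau)=2\iota^3C/\tau$.

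Summing (1) proves (a).

**Part (b).** Let $b=\chi+\beta^\circ+4\Psi\ge0$. Clipping gives
$$F-g\le\max\{\xi,-\gamma\}+b\le\xi+H\xi^2+b,\qquad(F-g)^2\lesssim\xi^2+b.\tag{2}$$

We first bound the on-policy counts. Each deletion made in forming $S_\tau$ multiplies the determinant by less than $1-1/\tau$. So at most $\tau d\log(1+m/\lambda)$ points are deleted. For the clean batch this gives
$$\sum_i\min\{1,\tau x_i^\top\Sigma_{S_\tau}^{-1}x_i\}\lesssim\tau d\iota.$$
By Lemma E.3, w.h.p. $\nu_j(N^\circ<\tau)\lesssim\tau d\iota/m$ for all $\tau\le m$. Summing over powers of two gives $\mathbb E_{\nu_j}[1/(1+N^\circ)]\lesssim d\iota^2/m$. Therefore
$$U_j:=\mathbb E_{\nu_j'}\frac\iota{t^\circ}\lesssim\frac{d\iota^5}m,\qquad\mathbb E_{\nu'_j}\beta^\circ\lesssim\frac{Hd\iota^6}m,\qquad\mathbb E_{\nu'_j}\chi\lesssim\frac{d\iota^5c_j}m.$$

The unpaid set is fixed before the batch. So Lemma E.3 applies to the vectors $x_i^\circ\mathbf 1\{x_i^\circ\text{ unpaid}\}$, and w.h.p.
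$$m\,\mathbb E_{\nu_j}\psi_\tau\lesssim\sum_i\psi_\tau(x_i^\circ)+d\iota\le\sum_i\psi_\tau(x_i)+c_j+d\iota.$$
With Lemma A.5(iii), these bounds give $\sum_{j\le J}\mathbb E_{\nu'_j}b_j\lesssim Hd\iota^7(J+C)/m$.

Finally, $\mathbb E_{\nu'_j}\xi_j$ and $\mathbb E_{\nu'_j}\xi_j^2$ are bounded random variables. By Lemma A.3 and Jensen's inequality, their means and second moments under $\mathbb E_*$ are $O(U_j)$. By Lemma E.1, w.h.p. each sums to at most $O(\iota+\sum_{j\le J}U_j)$. Substituting in (2) proves (b). ∎

## B Analysis of PO-PG (Theorems 4.1 and 4.3)

**Proposition B.1.** *Fix an epoch $j_0$, and assume that $j_0=1$ or $C=0$. Suppose that from the start of this epoch the nominal dynamics are fixed and at most $C$ episodes are corrupted. Then w.h.p., for every $T$, the regret over the next $T$ episodes is*
$$\lesssim H^4\iota^7\big(n\log A+dT/n+dC\big).$$

*Proof.* Sums over $j$ run over the epochs $j\ge j_0$ such that epoch $j+1$ ends within these $T$ episodes. Let $J\le T/n$ be their number. The remaining episodes cost at most $2nH$.

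Let $\bar r^j$ be the average of $r_k$ over epoch $j$. Let $\mathbb E_j$ denote expectation over a nominal trajectory of $\rho^j$. Put
$$\Delta^j_h=Q^j_h-\bar r^j_h-P_hV^j_{h+1},\qquad\mathcal E=H\iota^7\Big(1+\frac{Hd(J+C)}n\Big).$$

We have $|Q^j_h|,|V^j_h|\le B_h$. Hence the trajectory laws of consecutive policies are within a factor $e^{2\eta BH}\le2$ of each other. An action of probability at most $1/(AK)$ receives the largest possible value, so its probability does not fall. Thus $\pi^j_h(a|s)\ge1/(2AK)$ always.

**Step 1: Bellman residuals.** Every critic satisfies the assumptions of Appendix A. Its law $\nu_j$ is an equal mixture of a point mass at $0$ and the feature law of the current base policy. Its label function is fixed before the batch. When $C=0$ the critics have no memory, so we may start them at $j_0$.

Apart from the first case in the definition of $Q^j_h$, the residual $\Delta^j_h$ is the error of the reward critic plus $B_{h+1}$ times the error of the transition critic. That first case only raises $Q_h^j$. It raises it by at most $2B$, on a set of $\rho^j$-probability at most $2/K$. For both critics, the law of $\phi_h(s_h,a_h)$ under $\rho^j$ is at most $4\nu_j$. So Proposition A.1(b) gives, w.h.p.,
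$$\sum_{j,h}\mathbb E_j\Delta^j_h\lesssim H^2\mathcal E,\qquad\sum_{j,h}\mathbb E_j(\Delta_h^j)^2\lesssim H^3\mathcal E.\tag{3}$$

We next bound the residuals under all comparators at once. The features of step $h-1$ have a $2$-approximate barycentric spanner (Awerbuch and Kleinberg, 2008). This is a set of at most $d$ features such that every feature is a combination of them with coefficients in $[-2,2]$. Hence there is a distribution $\omega_h$ such that the law of $s_h$ under every policy is at most $2d\,\omega_h$. For $h=1$, take the initial distribution.

Call $s$ *bad* if Proposition A.1(a), with $u=\iota+\log A$, fails at some $\phi_h(s,a)$ for one of the two critics. Each state is bad with probability at most $2e^{-\iota}$. By Markov's inequality, w.h.p. $\omega_h(\text{bad})\le1/(2dK)$. Since $|\Delta_h^j|\le2B$, we get simultaneously for all $\pi$
$$-\sum_{j,h}\mathbb E_\pi\Delta^j_h\lesssim H^2(\log A+\mathcal E).\tag{4}$$

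**Step 2: Comparison with the base policies.** For every policy $\pi$, telescoping over the steps gives
$$V^\pi(\bar r^j)-\mathbb EV^j_1(s_1)=\sum_h\mathbb E_\pi\big[Q^j_h-V^j_h-\Delta^j_h\big].$$
At each $(s,a)$, the sum $\sum_j(Q^j_h-V^j_h)$ is $1/\eta$ times a log-ratio of two action probabilities. It is therefore at most $\log(2AK)/\eta$.

Apply the identity to $\pi$ and to $\rho^j$, and subtract. Let $G_h^j(s)=V^j_h(s)-\mathbb E_{a\sim\rho^j}Q^j_h(s,a)$. By (3) and (4),
$$\sum_j\big(V^\pi(\bar r^j)-V^{\rho^j}(\bar r^j)\big)\le\sum_{j,h}\mathbb E_jG_h^j+O(H^4\iota\log A+H^2\mathcal E).\tag{5}$$

**Step 3: The cost of batching.** Fix $h$ and $s$, and take means and variances over $a\sim\rho^j=\pi^{j-1}$. By the definition of $\pi^j$,
$$\eta V^j_h=\log\mathbb Ee^{\eta(Q^{j-1}_h+Q^j_h)}-\log\mathbb Ee^{\eta Q^{j-1}_h}.$$
A centered variable with $|X|\le1$ satisfies $0\le\log\mathbb Ee^X\le\mathbb EX^2$. Hence
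$$|G^j_h|\le2\eta\big(\mathrm{Var}\,Q_h^j+\mathrm{Var}\,Q_h^{j-1}\big)\le4\eta B^2.$$

Let $v=\sum_{j,h}\mathbb E_j\mathrm{Var}_{\rho^j}Q^j_h$. A variance is a minimum over centerings. So the expected variance of $Q^{j-1}_h$ under $\rho^j$ is at most twice that under $\rho^{j-1}$. Bounding this variance by $B^2$ for $j=j_0$ gives
$$\sum_{j,h}\mathbb E_j|G^j_h|\le6\eta v+1.$$

Let $\bar Q^j$ be the true action value function of $\rho^j$ under $\bar r^j$. Put $\bar v=\sum_{j,h}\mathbb E_j\mathrm{Var}_{\rho^j}\bar Q_h^j$. Unrolling the backup gives
$$(Q_h^j-\bar Q_h^j)(s,a)=\mathbb E_j\Big[\sum_{i\ge h}\Delta_i^j+\sum_{i>h}G_i^j\,\Big|\,s_h=s,\ a_h=a\Big].$$
By Cauchy–Schwarz and (3),
$$v\le2\bar v+4H^2\big(O(H^3\mathcal E)+4\eta B^2(6\eta v+1)\big).$$
Since $96\eta^2B^2H^2\le1/2$, it follows that $v\le4\bar v+O(H^5\mathcal E)$. Therefore
$$\sum_{j,h}\mathbb E_jG^j_h\le24\eta\bar v+O(H^2\mathcal E).\tag{6}$$

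**Step 4: The tilt earns this cost back.** Fix an epoch $j$ and a step $h$. Write the action value of $\rho^j$ under $r_k$ as $H\langle\phi_h,\theta_k\rangle$, where $\|\theta_k\|\le W$. Let $(z_k,y_k)$ be the clean sample for the tilt regression, which is $(0,0)$ in a tilted episode. Let $\mathbb E_k$ condition on the past and on $r_k$. The matrix $\Lambda=\mathbb E_kz_kz_k^\top$ is constant during the epoch.

The actions $a_h$ and $a'_h$ are exchangeable. So every odd function $o$ satisfies
$$\mathbb E_k[o(z_k)y_k]=\tfrac12\mathbb E_k[o(z_k)\langle z_k,\theta_k\rangle].$$
The function $u_{k,h}$ is odd. Tilting at step $h$ therefore raises the value by $2H\,\mathbb E_k[u_{k,h}(z_k)y_k]$. This tilt is chosen with probability $1/(2H)$. Writing the dependence of the samples on $h$ explicitly,
$$V^{\hat\pi_k}(r_k)-V^{\rho^j}(r_k)=\sum_h\mathbb E_k[u_{k,h}(z_{k,h})y_{k,h}].\tag{7}$$

Let $\mathcal W$ be the set of $w$ with $\|w\|\le W$ and $|\langle z,w\rangle|\le1$ for all differences $z$ of two features of step $h$. Apply Lemma E.4 to the observed samples, and then replace the corrupted samples by the clean ones. Let $c_j$ be the number of corrupted episodes in the epoch. For all $w\in\mathcal W$,
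$$\sum_k\big(2u_{k,h}(z_k)y_k-u_{k,h}(z_k)^2\big)\ge\sum_k\big(2\langle z_k,w\rangle y_k-\langle z_k,w\rangle^2\big)-O(d\iota+c_j).$$

By Lemma E.1 with $s=1/9$, w.h.p. the left side is at most $2\sum_k\mathbb E_k[u_{k,h}(z_k)y_k]+O(\iota)$. For the right side, use Lemma E.1 with $s=1/18$ and a union bound over a $1/n$-net of $\mathcal W$. W.h.p., for all $w\in\mathcal W$, the sum on the right is at least
$$n\,w^\top\Lambda\bar\theta-\tfrac32n\,w^\top\Lambda w-O(d\iota),$$
where $\bar\theta$ is the average of $\theta_k$ over the epoch.

Take $w=\bar\theta/2\in\mathcal W$, and note that $\bar\theta^\top\Lambda\bar\theta=H^{-2}\mathbb E_j\mathrm{Var}_{\rho^j}\bar Q^j_h$. Summing (7) over all episodes of the $J$ epochs gives
$$\sum_j\sum_{k\in\text{epoch }j}\big(V^{\hat\pi_k}(r_k)-V^{\rho^j}(r_k)\big)\ge\frac{n\bar v}{16H^2}-O\big(H(Jd\iota+C)\big).\tag{8}$$

**Conclusion.** Multiply (5) by $n$, substitute (6), and subtract (8). Since $24\eta\le1/(16H^2)$, the terms in $\bar v$ have a nonpositive sum. What remains is
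$$O\big(nH^4\iota\log A+nH^2\mathcal E+H(Jd\iota+C)\big),$$
which is within the stated bound. ∎

*Proof of Theorem 4.1.* If $\sqrt{dK/\log A}<H$, the trivial bound $HK$ suffices. Otherwise $n$ is within a factor $2$ of $\sqrt{dK/\log A}$. Apply Proposition B.1 with $j_0=1$. ∎

*Proof of Theorem 4.3.* For each $j_0$, consider a modified adversary. From epoch $j_0$ on, it follows the real adversary until the first model switch or corruption, and makes no switch or corruption itself. The two processes agree up to that time. Apply Proposition B.1 to each modified process, and take a union bound.

Now delete the corrupted episodes and cut at every switch. This leaves at most $L$ intervals. In each, discard the episodes before the first epoch boundary, at cost at most $nH$. The total regret is $\lesssim H^4\iota^7(Ln\log A+dK/n)$. Substitute $n$. As before, the bound is trivial if $\sqrt{dK/(L\log A)}<H$. ∎

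## C Analysis for the Agnostic Setting (Theorem 4.2)

Assume $d\le K$ and $C\le K$, since the bound is trivial otherwise. Take $\delta=(2HK)^{-5}$.

**The algorithm.** There are $M=1+\lceil\log_2K\rceil$ learners, with guesses $C_i=2^{i-1}$. A master keeps a distribution $w_k$ over them, initially uniform, with every entry at least $1/(MK)$. Let $D_{k,i}$ be the least power of two that is at least $\max_{k'\le k}1/w_{k',i}$, and let $D_{0,i}=0$. Whenever $D_{k,i}$ changes to a new value $D$, learner $i$ starts a fresh copy of PO-PG. This copy has horizon $K$ and budget $\lceil2C_i/D+\iota\rceil$.

In episode $k$, the master draws $i_k\sim w_k$ and plays that learner's current policy $\hat\pi_{k,i_k}$. With probability $1/(w_{k,i_k}D_{k,i_k})$, decided beforehand, the episode is *forwarded* to the learner. Otherwise the learner ignores it. The master then takes a log-barrier mirror descent step, with step size $\eta_0$, on the loss vector $\hat\ell_k-b_k$, where
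$$\hat\ell_{k,i}=\frac{\mathbf 1\{i_k=i\}}{w_{k,i}}\Big(1-\frac{\text{total reward}}H\Big),\qquad b_{k,i}=\frac{D_{k,i}-D_{k-1,i}}{4\eta_0}.$$

**The right learner.** Let $i$ be the first index with $C_i\ge C$. Couple each episode with a nominal one, so that they differ with conditional probability at most $\zeta_k$. A copy with parameter $D$ receives each episode with conditional probability exactly $1/D$. So the conditional probabilities that it receives a corrupted episode sum to at most $C/D$. By Lemma E.1, its budget holds except with probability $e^{-\iota}$. Theorem 4.1 then bounds its regret on its forwarded episodes, whenever it is stopped.

In expectation, the regret of the copy over all episodes of its lifetime is $D$ times its regret on forwarded episodes. The values of $D$ that are used sum to at most $2D_{K,i}$, and there are $O(\log K)$ of them. Values in $\mathcal M_k$ and nominal values differ by at most $H\zeta_k$. Therefore
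$$\mathbb E\sum_k\big(V^\pi(\mathcal M_k)-V^{\hat\pi_{k,i}}(\mathcal M_k)\big)\le R_0\,\mathbb ED_{K,i}+\widetilde O(H^4dC),\tag{9}$$
for a known number $R_0=\widetilde O(H^4\sqrt{dK\log A})$ that is at least $H\sqrt K$.

**The master.** If $b_{k,i'}>0$, then $w_{k,i'}D_{k,i'}\le2$, and so $\eta_0w_{k,i'}b_{k,i'}\le1/2$. This happens for $O(M\log K)$ pairs $(k,i')$. Apply Lemma E.5 with the comparator $(1-1/K)e_i+\mathbf 1/(MK)$, and take expectations. This gives
$$\frac1H\,\mathbb E\sum_k\big(V^{\hat\pi_{k,i}}(\mathcal M_k)-V^{\hat\pi_k}(\mathcal M_k)\big)\le\frac{O(M\log K)}{\eta_0}+\eta_0K+1-\frac{\mathbb ED_{K,i}}{8\eta_0}.$$
Choose $\eta_0=H/(8R_0)$, multiply by $H$, and add (9). The terms in $D_{K,i}$ cancel, and the rest is $\widetilde O(R_0+H^4dC)$. ∎

## D Lower Bounds (Theorem 4.4)

Use one state and one-hot features, which gives a $d$-armed bandit.

(a) The bound $\sqrt{dK}$ holds without corruption (Auer et al., 2002). For the other term, let a uniformly random arm pay $1$ and all others pay $0$. The adversary reports $0$ for the first $C$ pulls of the good arm.

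Let $T=\min\{K,\lfloor dC/2\rfloor\}$, and run the agent for $T$ rounds on all-zero feedback. At most $d/2$ arms are pulled more than $C$ times. So with probability at least $1/2$, the real run agrees with this one. The expected regret is at least $T/2-T/d\ge T/4$.

(b) Let $T=\lfloor\sqrt{dKC}\rfloor$, so that $4C\le T\le K$. First let arm $1$ pay $1/2$ and all others pay $0$. If the expected regret is at least $T/16$, we are done. Otherwise the other arms are pulled at most $T/8$ times in expectation.

There are at least $K/(2T)$ disjoint windows of length $T$. So in some window, some arm $i\ne1$ has at most $T^2/(4K(d-1))\le C/2$ expected pulls. Now let arm $i$ pay $1$ from the start of that window, and report $0$ for its first $C$ pulls from then on. With probability at least $1/2$, it is pulled at most $C$ times in the window. The expected regret against switching from arm $1$ to arm $i$ is at least $(T-C)/4\ge3T/16$. ∎

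## E Auxiliary Lemmas

**Lemma E.1 (Freedman-type bound).** *Let $X_i$ be adapted with $|X_i|\le1/s$. With probability at least $1-e^{-u}$, for all $T$,*
$$\sum_{i\le T}X_i\le\sum_{i\le T}\big(\mathbb E_{i-1}X_i+s\,\mathbb E_{i-1}X_i^2\big)+u/s.$$

This follows from Ville's inequality and $e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma E.2 (Matrix Chernoff; Tropp, 2011).** *Suppose $m$ positive semidefinite $d\times d$ matrices have norm at most $R$ and sum to $I$. The sum of a uniformly random subset of $q$ of them is $\succeq\frac q{2m}I$, except with probability $de^{-q/(8mR)}$.*

**Lemma E.3 (From samples to the population).** *Let $x_1,\dots,x_m\in\mathbb R^d$ be i.i.d., with $m\le K$. W.h.p., for all positive semidefinite $D$,*
$$m\,\mathbb E\min\{1,x^\top Dx\}\lesssim\sum_i\min\{1,x_i^\top Dx_i\}+d\iota.$$

*Proof.* The sets $\{x:\langle v,x\rangle^2>u\}$ have VC dimension $O(d)$. By the relative deviation bound (Anthony and Shawe-Taylor, 1993), w.h.p. every such set $E$ satisfies $m\Pr(E)\le2\,\#\{i:x_i\in E\}+O(d\iota)$. Average this over $v\sim\mathcal N(0,D)$ and $u\sim\mathrm{Unif}(0,1)$. The probability that a given $x$ lies in $E$ is $\mathbb E_v\min\{1,\langle v,x\rangle^2\}$. This lies between $0.3\min\{1,x^\top Dx\}$ and $\min\{1,x^\top Dx\}$. ∎

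**Lemma E.4 (Online regression; Vovk, 2001; Azoury and Warmuth, 2001).** *For any $n$ samples with $\|z_k\|\le2$ and $|y_k|\le1$, the predictions $u_k$ of Section 3 satisfy, for all $w$,*
$$\sum_k(u_k(z_k)-y_k)^2\le\sum_k(\langle z_k,w\rangle-y_k)^2+\lambda\|w\|^2+d\log(1+4n/\lambda).$$

**Lemma E.5 (Log-barrier mirror descent; see Agarwal et al., 2017).** *Run mirror descent with regularizer $-\eta_0^{-1}\sum_i\log w_i$ on $\{w\in\Delta_M:w_i\ge1/(MK)\}$, starting from the uniform distribution. If the losses satisfy $\eta_0w_{k,i}g_{k,i}\ge-1/2$, then every feasible $u$ satisfies*
$$\sum_k\langle w_k-u,g_k\rangle\le\frac{M\log K}{\eta_0}+\eta_0\sum_{k,i}w_{k,i}^2g_{k,i}^2.$$

This is the usual mirror descent bound, combined with $x-\log(1+x)\le x^2$ for $x\ge-1/2$.
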